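\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{assU}{Assumption U}
\newtheorem*{assD}{Assumption D}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Exponentially Slow Mixing in a Globally Stable Stochastic Generalized Lotka-Volterra Model with an Application to Inference on Large Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-time inference for the stochastic generalized Lotka-Volterra model rests on ergodicity. Xu et al.\ (2020) obtained it from diagonal dominance and small noise, and it is now known that a negative definite interaction matrix and a positive equilibrium suffice. We show that this improvement cannot be made polynomial in the number $N$ of species. For every large $N$ we construct a community whose interaction matrix is uniformly negative definite with bounded absolute row and column sums, and whose growth rates, noise intensities and equilibrium abundances are bounded above and below. Without noise it is globally stable. With noise it has a quiet regime and a collectively cycling regime, and each lasts for a time $e^{cN}$ with probability at least $1-e^{-cN}$. In a one-parameter submodel, started in one of these regimes, the normal limit of the continuous-time maximum likelihood estimator stays inaccurate for equally long. In contrast, if diagonal dominance with a uniform margin is added to the same bounds, the process mixes in time $O(N^3)$ from initial abundances bounded above and below, with no small-noise condition.
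\end{abstract}

\section{Introduction}
A microbial community may contain hundreds of taxa, and a longitudinal study usually records a single trajectory of it. The generalized Lotka-Volterra (GLV) equations are a standard tool for turning such a record into a network of interactions \citep{faust,stein}. The usual large-sample justification is ergodicity: the community forgets its initial state, so that time averages approach stationary expectations. The force of this argument for a large community depends on how the time needed to forget grows with the number $N$ of species.

In the deterministic GLV model, a negative definite interaction matrix makes a positive equilibrium globally attracting \citep{goh}. \citet{xu} studied the stochastic GLV (SGLV) model, in which the growth rates carry independent white noises. They derive ergodicity from their Assumption~4, which combines weighted diagonal dominance with a bound on the total noise, and use it to obtain a normal limit for an approximate maximum likelihood estimator. They keep $N$ fixed and name large $N$ as a problem for future work. Building on \citet{hening}, \citet{ramirez} recently proved that negative definiteness and a positive equilibrium already give exponential convergence to a unique stationary distribution. For a fixed negative definite matrix, both halves of Assumption~4 are therefore superfluous. These theorems do not say how the speed of convergence depends on $N$.

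In this paper we show that, once $N$ grows, the two halves behave differently. The small-noise half can be dropped at a polynomial cost. Replacing diagonal dominance by negative definiteness can cost a time exponential in $N$, even when every parameter is uniformly controlled and every species receives noise of order one.

There are three results. First, we construct uniformly negative definite SGLV models with two regimes that both persist for a time $e^{cN}$. In one, the mean abundances of two groups of species stay near equilibrium, and in the other they cycle. To our knowledge, no superpolynomial lower bound on mixing was known for SGLV models under such uniform bounds. Second, we deduce that the normal limit of \citet[Theorem~2]{xu} has no version that is uniform over these models on subexponential horizons, even with continuous observation and a single unknown parameter. Third, we prove an $O(N^3)$ mixing bound under the same uniform bounds together with uniform diagonal dominance.

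Several ingredients have precedents. Noise is known to create collective oscillations and phase transitions in other interacting diffusions \citep{scheutzow,vdb,lucon}, and seasonal forcing can create multiple attractors in predator-prey models \citep{rinaldi}. Our task is to produce such behaviour with autonomous Lotka-Volterra interactions for which Volterra's Lyapunov function decreases strictly. We use the noise-sustained quasi-cycles of \citet{nisbet} as a power source, and convert their incoherent fluctuations into a coherent cycle much as a maser does \citep{scovil}. The transfer of energy between slightly detuned oscillations through a slowly relaxing medium is modelled on two-beam coupling in optics \citep{boyd}. The upper bound combines the classical $\ell^1$ contraction of log-abundances \citep{gopalsamy,limao} with a pathwise estimate in the style of \citet{harrison}.

Section~2 describes the model, the construction and the estimation problem. Section~3 states the main results, and Section~4 discusses their limits. Appendices~\ref{AppA} and~\ref{AppB} contain the proofs.

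\section{Methodology}
The following notation is used throughout. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the $\ell^1$ norm of a vector, and $\tv\in[0,1]$ for total variation distance. The imaginary unit is $\ii$, the conjugate of $\zeta$ is $\zeta^*$, and $\langle f\rangle$ is the mean of a periodic function over a period. A standard complex normal variable has independent $N(0,1)$ real and imaginary parts. Positive constants $c$ and $C$ never depend on $N$, and inside proofs they may change from line to line.

\subsection{Model}
The SGLV model is
\begin{equation}\label{sglv}
\dd x_k=x_k\Big(r_k+\sum_{l=1}^Na_{kl}x_l\Big)\dd t+\sigma_kx_k\,\dd B_k,\qquad k=1,\dots,N,
\end{equation}
with independent standard Brownian motions $B_k$. Put $A=(a_{kl})$, $R_k=r_k-\sigma_k^2/2$ and $\tilde x=-A^{-1}R$. When $\tilde x$ is positive, the variables $v_k=\log(x_k/\tilde x_k)$ satisfy
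\begin{equation}\label{logform}
\dd v=A(x-\tilde x)\,\dd t+{\rm diag}(\sigma)\,\dd B .
\end{equation}
We consider two conditions, in which $K\ge1$ does not depend on $N$.

\begin{assU}
The eigenvalues of $A+A^\T$ are at most $-1/K$, all absolute row and column sums of $A$ are at most $K$, and $R_k,\sigma_k,\tilde x_k\in[1/K,K]$ for all $k$.
\end{assU}

\begin{assD}
There are $c_1,\dots,c_N\in[1/K,K]$ such that, for all $k$,
\[
2c_ka_{kk}+\sum_{l\ne k}\big(c_k|a_{kl}|+c_l|a_{lk}|\big)\le-1/K .
\]
\end{assD}

Initial states are taken in the box $\mathcal B_K=[1/K,K]^N$, and $P_t(x,\cdot)$ denotes the law at time $t$ of the solution started at $x$.

Assumption~U is a uniform strengthening of Assumptions~1 and~3 of \citet{xu}. It makes the noiseless version of \eqref{logform} stable in a dimension-free sense. Along that flow, Volterra's function $\sum_k(x_k-\tilde x_k-\tilde x_kv_k)$ has derivative at most $-\|x-\tilde x\|^2/(2K)$, so $\int_0^\infty N^{-1}\|x-\tilde x\|^2\dd t\le C$ from every point of $\mathcal B_K$.

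Assumption~D is a uniform version of the dominance half of their Assumption~4. The full assumption requires $\sum_lc_l\sigma_l^2\tilde x_l<2c_k|a_{kk}|\tilde x_k^2$ for every $k$. Multiplying by $\sigma_k^2/(|a_{kk}|\tilde x_k)$ and summing gives $\sum_k\sigma_k^2/(|a_{kk}|\tilde x_k)<2$, which under Assumption~U forces $N<2K^4$.

We use the following result of \citet[Lemma~1 and Theorem~2]{ramirez}. If $A+A^\T$ is negative definite, all $\sigma_k>0$ and $\tilde x$ is positive, then \eqref{sglv} has a unique global positive solution from each positive state. It has a unique stationary distribution $\pi$ on the open orthant, $\pi$ is ergodic, and $\tv\{P_t(x,\cdot),\pi\}\to0$ exponentially fast for every positive $x$.

\subsection{A Community with Two Regimes}
Let $m=\lfloor(N-1)/5\rfloor$. The community has $m$ modules, each with one species of each of five types. The other $N-5m\ge1$ species, including species $N$, are isolated and satisfy $\dd\log x_k=(1-x_k)\dd t+\dd B_k$.

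The construction involves five constants $\epsilon,\nu,\gamma,\lambda,\kappa\in(0,1]$, where $1/\nu$ is an integer. They will be fixed in this order, independently of $N$. Set $\Omega=2+\nu$ and
\[
(\kappa_1,\dots,\kappa_5)=(\gamma,\gamma^3,1,\kappa,\kappa^2),\qquad
(d_1,\dots,d_5)=\Big(\frac6{\nu\gamma},\frac6{\nu\gamma},1,\frac1\lambda,\frac1\lambda\Big).
\]
A species of type $k$ has equilibrium abundance $\tilde x_k=d_k/\kappa_k^2$. For the species of type $k$ in module $j$, define
\[
Y_{kj}=\kappa_k^{-1}\log(x_{kj}/\tilde x_k),\qquad X_{kj}=\kappa_k^{-1}(x_{kj}/\tilde x_k-1).
\]
A bar denotes the average over modules, as in $\bar X_k=m^{-1}\sum_jX_{kj}$. The dynamics are
\begin{equation}\label{system}
\begin{aligned}
\dd Y_{1j}&=(-\gamma X_{1j}-\Omega X_{2j})\,\dd t+\sqrt{2\gamma}\,\dd B_{1j},\\
\dd Y_{2j}&=(\Omega X_{1j}-\gamma X_{2j})\,\dd t+\sqrt{2\gamma}\,\dd B_{2j},\\
\dd Y_{3j}&=(-\gamma X_{1j}-\Omega X_{2j}-\nu X_{3j}-\bar X_4)\,\dd t+\sqrt{2\gamma}\,\dd B_{3j},\\
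\dd Y_{4j}&=(\lambda\bar X_3-\lambda\epsilon X_{4j}-X_{5j})\,\dd t+\dd B_{4j},\\
\dd Y_{5j}&=(X_{4j}-\lambda\epsilon X_{5j})\,\dd t+\dd B_{5j}.
\end{aligned}
\end{equation}
Types 1 and 2 form a predator-prey pair, which we call the \emph{driver}. Noise keeps it oscillating at frequency about $\Omega$, independently in different modules. The driver suppresses the \emph{resource}, of type~3. The consumers, of type~4, feed on all resources, and each has its own predator, of type~5. The two regimes will be distinguished by
\[
Z(t)=\bar X_4(t)+\ii\bar X_5(t),
\]
which measures the displacement of the mean consumer and predator abundances from equilibrium.

\begin{proposition}\label{propU}
If $\gamma<1/3$ and $\kappa<\lambda\epsilon$, the community is an SGLV model that satisfies Assumption~U, with $K$ depending only on the five constants.
\end{proposition}

To describe the mechanism, suppose that a driver follows exactly $Y_1+\ii Y_2=\eta e^{\ii\Omega t}$, that $Z=\zeta e^{\ii t}$, and that there is no noise. The resource equation then has the solution $Y^\circ=\log(F/W)$, of period $2\pi/\nu$, where
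\begin{equation}\label{ideal}
F(t)=\exp\{\Re(\eta e^{\ii\Omega t})-\Im(\zeta e^{\ii t})\},\qquad
W(t)=\nu\int_{-\infty}^te^{-\nu(t-s)}F(s)\,\dd s .
\end{equation}
Its resonant effect on $Z$ is
\[
\Gamma(\eta,\zeta)=\big\langle e^{-\ii t}e^{Y^\circ(t)}\big\rangle .
\]

\begin{proposition}\label{propGain}
We have $|Y^\circ|\le2|\eta|+2|\zeta|$ and $|\Gamma|\le1$, and $\Gamma$ is $2$-Lipschitz in $\zeta$. For standard complex normal $\eta$, the expectation $E\Re\{\zeta^*\Gamma(\eta,\zeta)\}$ is a continuous function $p_\nu(\beta)$ of $\beta=|\zeta|$. For each $\beta>0$, as $\nu\to0$,
\[
p_\nu(\beta)\to p(\beta),\qquad\text{where}\quad 0<p(\beta)\le\min(4,\beta^4/8).
\]
\end{proposition}

In this idealization, $|Z|^2/2$ changes at rate $\lambda\{p_\nu(\beta)-\epsilon\beta^2\}$. The limiting gain is at most quartic in the amplitude, while the loss is quadratic. For a suitable $\epsilon$, small cycles are therefore damped and cycles of amplitude one are amplified.

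\subsection{Parameter Estimation}
Suppose that the only unknown is a common effect $\vartheta$ of the consumers on species $N$:
\[
\dd\log x_N=(1-x_N+\vartheta\bar X_4)\,\dd t+\dd B_N .
\]
This is a one-parameter family of SGLV models, and the true value is $\vartheta=0$. From continuous observation on $[0,T]$, the maximum likelihood estimator is
\[
\hat\vartheta_T=\frac1{TI_T}\int_0^T\bar X_4\,\{\dd\log x_N-(1-x_N)\dd t\},\qquad I_T=\frac1T\int_0^T\bar X_4^2\,\dd t .
\]
It is the limit, as the mesh tends to zero, of the Euler estimator of \citet{xu} for this family.

\begin{proposition}\label{propMLE}
Under the conditions of Proposition~\ref{propU}, $T^{1/2}\hat\vartheta_T$ is $N(0,1/I_T)$ conditionally on $I_T$. For fixed $N$ and any positive initial state, $T^{1/2}\hat\vartheta_T$ converges in distribution to $N(0,1/I)$ as $T\to\infty$, where $I=\int\bar X_4^2\,\dd\pi\in(0,\infty)$.
\end{proposition}

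\section{Asymptotic Theory}
We now let $N$ grow. The main theorem shows that the idealized description of Section~2.2 controls the stochastic system for an exponentially long time. The proof averages over modules on each of exponentially many time blocks and then traps $|Z|$ between barriers.

\begin{theorem}\label{slow}
There are constants $\epsilon,\nu,\gamma,\lambda,\kappa$ and $K,c,N_0$ with the following properties for all $N\ge N_0$. The community of Section~2.2 satisfies Assumption~U, and there are states $x^-,x^+\in\mathcal B_K$ for which each of the following holds with probability at least $1-e^{-cN}$.

(i) Started from $x^-$, we have $|Z(t)|\le0.01$ for all $t\le e^{cN}$.

(ii) Started from $x^+$, we have $|Z(t)|\ge0.99$ and $|Z(t+s)-e^{\ii s}Z(t)|\le0.01$ for all $t\le e^{cN}$ and $s\in[0,2\pi]$.

\noindent Consequently, for some $x\in\{x^-,x^+\}$,
\[
\tv\{P_t(x,\cdot),\pi\}\ge\tfrac12-e^{-cN}\qquad\text{for all }t\le e^{cN}.
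\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{slow}, for all large $N$ and all $T\in[30,e^{cN}]$,
\[
P_{x^+}\big(T^{1/2}|\hat\vartheta_T|\le4\big)\ge0.97,\qquad
P_{x^-}\big(T^{1/2}|\hat\vartheta_T|\le4\big)\le0.04 .
\]
Hence, for one of the two initial states, the limit law $N(0,1/I)$ misstates this probability by at least $0.46$ throughout that range of $T$.
\end{corollary}

\begin{remark}
The step that fails is the replacement of the observed information $I_T$ by its stationary value, which is how \citet{xu} use ergodicity. The corollary does not say that estimation is impossible or that studentized intervals fail. In this submodel, $(TI_T)^{1/2}\hat\vartheta_T$ is exactly standard normal.
\end{remark}

The next theorem shows that uniform diagonal dominance rules out such behaviour, although the total noise grows with $N$.

\begin{theorem}\label{fast}
Under Assumptions~U and~D there is a constant $C$, depending only on $K$, such that
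\[
\tv\{P_t(x,\cdot),\pi\}\le CNt^{-1/3}\qquad\text{for all }x\in\mathcal B_K\text{ and }t>0 .
\]
\end{theorem}

\begin{remark}
Define the mixing time as the first $t$ at which $\tv\{P_t(x,\cdot),\pi\}\le1/4$ for all $x\in\mathcal B_K$. For every sufficiently large fixed $K$ and all large $N$, its supremum is at least $e^{cN}$ under Assumption~U, and at most $CN^3$ once Assumption~D is added.
\end{remark}

\section{Conclusion}
We asked how far the ergodic theory of \citet{xu} can be extended to large communities. Under uniform bounds on the parameters, their small-noise condition can be removed while keeping polynomial mixing. Their dominance condition cannot be weakened to negative definiteness, because environmental noise can then sustain alternative regimes that the deterministic model does not have.

Several questions remain. The constants in Theorem~\ref{slow} come from successive limits and are not explicit, so we make no claim about communities of realistic size. The example uses predation and a dense block of weak interactions, and we do not know whether competitive or bounded-degree communities satisfying Assumption~U can mix as slowly. We also have no upper bound on the mixing time under Assumption~U alone, and we have not optimized the exponent in Theorem~\ref{fast}.

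\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Propositions}\label{AppA}

\begin{proof}[Proof of Proposition~\ref{propU}]
The isolated species clearly satisfy the required bounds. Write the drift in \eqref{system} as $GX$, and let each species inherit $\kappa_k$ and $d_k$ from its type. Then \eqref{system} has the form \eqref{logform} with
\[
a_{kl}=\frac{\kappa_kG_{kl}}{\kappa_l\tilde x_l}=\frac{\kappa_k}{d_k}\,(d_kG_{kl})\,\frac{\kappa_l}{d_l},
\]
and $\sigma_k$ equals $\kappa_k\sqrt{2\gamma}$ or $\kappa_k$. In the quadratic form of the matrix $(d_kG_{kl})$ the predation terms cancel, including those between types 3 and 4. At a vector $\xi$ the form equals
\[
-\sum_j\Big\{\frac6\nu(\xi_{1j}^2+\xi_{2j}^2)+\nu\xi_{3j}^2+\xi_{3j}(\gamma\xi_{1j}+\Omega\xi_{2j})+\epsilon(\xi_{4j}^2+\xi_{5j}^2)\Big\}.
\]
Since $\gamma^2+\Omega^2\le10$, the mixed term is at most $\nu\xi_{3j}^2/2+5(\xi_{1j}^2+\xi_{2j}^2)/\nu$ in absolute value. Hence $A+A^\T$ is negative definite uniformly in $m$. Each row and column of $A$ has at most three entries of order one and $m$ entries of order $1/m$, so the absolute sums are bounded. Finally, $R=-A\tilde x$ takes the five positive values
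\[
\gamma+\Omega\gamma^{-2},\quad\gamma-\Omega\gamma^2,\quad1+\Omega\gamma^{-3}+\nu+\kappa^{-1},\quad\lambda\epsilon+\kappa^{-1}-\lambda\kappa,\quad\lambda\epsilon-\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propGain}]
The function $W$ is a weighted average of values of $F$, which gives the bound on $Y^\circ$. Since $(\log W)'=\nu(e^{Y^\circ}-1)$, we have
\begin{equation}\label{idealeq}
\dd Y^\circ=\dd\Re(\eta e^{\ii\Omega t})-\Re(\zeta e^{\ii t})\,\dd t-\nu(e^{Y^\circ}-1)\,\dd t,\qquad\langle e^{Y^\circ}\rangle=1 .
\end{equation}
Thus $|\Gamma|\le1$. The derivative of $Y^\circ$ with respect to $\zeta$ in a unit direction is at most $2$ in absolute value, so that of $\Gamma$ is at most $2\langle e^{Y^\circ}\rangle=2$. A time shift gives $\Gamma(\eta e^{\ii\Omega s},\zeta e^{\ii s})=e^{\ii s}\Gamma(\eta,\zeta)$. The law of $\eta$ is rotation invariant, so $p_\nu$ is well defined and continuous.

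Take $\zeta=\beta>0$ and fix $\eta=\alpha e^{\ii\phi}$ with $\alpha>0$. Then $F(t)=f(t,\phi+\nu t)$, where
\[
f(t,\theta)=\exp\{\alpha\cos(2t+\theta)-\beta\sin t\}.
\]
Let $q(\theta)=\langle f(\cdot,\theta)\rangle$ and $w(\theta)=\int_0^\infty e^{-s}q(\theta-s)\dd s$, so that $w+w'=q$. We have
\[
W(t)=\int_0^\infty e^{-s}f(t-s/\nu,\ \phi+\nu t-s)\,\dd s=w(\phi+\nu t)+O(\nu)
\]
uniformly in $t$. This follows by integration by parts, because $f-q$ has a smooth periodic antiderivative in its first argument. As $\nu\to0$, the curve $t\mapsto(t,\phi+\nu t)$ equidistributes on the torus. Also, $\partial_tf=2\partial_\theta f-\beta\cos t\,f$ gives $\langle\beta\cos t\,f(t,\theta)\rangle=2q'(\theta)$. Therefore
\[
\Re\{\beta\Gamma(\eta,\beta)\}=\Big\langle\beta\cos t\,\frac FW\Big\rangle\ \longrightarrow\
2\Big\langle\frac{q'}w\Big\rangle=2\Big\langle\frac{w'+w''}w\Big\rangle=2\Big\langle\Big(\frac{w'}w\Big)^2\Big\rangle .
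\]
The first Fourier coefficient of $q$ is $-\mathsf I_1(\alpha)\mathsf I_2(\beta)\neq0$, where $\mathsf I_1,\mathsf I_2$ are modified Bessel functions. So $w$ is not constant and the limit is positive.

Clearly $|q'|\le\alpha q$. Pairing $t$ with $t+\pi$ gives
\[
q=\big\langle e^{\alpha\cos(2t+\theta)}\cosh(\beta\sin t)\big\rangle,\qquad
2q'=-\beta\big\langle e^{\alpha\cos(2t+\theta)}\cos t\,\sinh(\beta\sin t)\big\rangle .
\]
Since $|\sinh y|\le|y|\cosh y$, we also have $|q'|\le\beta^2q/4$. Both bounds pass from $q$ to $w$, so the limit is at most $\min(2\alpha^2,\beta^4/8)$. Bounded convergence and $E|\eta|^2=2$ finish the proof.
\end{proof}

We record a moment bound. Under Assumption~U, the drift of $\|x\|_1$ is
\begin{equation}\label{moment}
r^\T x+x^\T Ax\le CN-\|x\|_1-\|x\|^2/(4K).
\end{equation}
By localization, $E\|x(t)\|_1\le\|x(0)\|_1+CN$ and $E\int_0^t\|x\|^2\dd s\le C\{\|x(0)\|_1+Nt\}$.

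\begin{proof}[Proof of Proposition~\ref{propMLE}]
We have $\hat\vartheta_T=\int_0^T\bar X_4\,\dd B_N/(TI_T)$, and $B_N$ is independent of $\bar X_4$. This proves the first claim. The moment bound and the convergence to $\pi$ show that $\pi$ has second moments. By ellipticity it has a density, so $0<I<\infty$. The event $\{I_T\to I\}$ is invariant under time shifts and has probability one under $\pi$. By convergence in total variation, it has probability one from every positive state.
\end{proof}

\section{Proof of Theorems}\label{AppB}
The proof of Theorem~\ref{slow} needs two lemmas. For $\nu>0$, let $\mu_{\nu,t}$ be the probability measure on $[0,t]$ with an atom $e^{-\nu t}$ at $0$ and density $\nu e^{-\nu(t-s)}$.

\begin{lemma}\label{logistic}
Let $\Lambda$ be continuous and let $\dd Y=\dd\Lambda-\nu(e^Y-1)\dd t$. Then
\begin{equation}\label{Ybound}
e^{|Y(t)|}\le\int e^{|\Lambda(t)-\Lambda(s)|}\mu_{\nu,t}(\dd s)\qquad\text{if }Y(0)=0 .
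\end{equation}
For any two such pairs $(Y,\Lambda)$ and $(\hat Y,\hat\Lambda)$ with $\Lambda(0)=\hat\Lambda(0)$, and any $S\ge1$,
\begin{equation}\label{compare}
\Big|\frac1S\int_0^Se^{-\ii t}(e^Y-e^{\hat Y})\,\dd t\Big|\le\frac{|Y(0)-\hat Y(0)|}{\nu S}+\frac2\nu\sup_{[0,S]}|\Lambda-\hat\Lambda| .
\end{equation}
\end{lemma}

\begin{proof}
We may take $\Lambda(0)=0$. Solving the equation gives
\begin{equation}\label{explicit}
\nu\int_0^te^Y\dd s=\log\Big\{1+\nu\int_0^te^{Y(0)+\nu s+\Lambda(s)}\dd s\Big\}.
\end{equation}
If $Y(0)=0$, then $e^{-Y(t)}=\int e^{\Lambda(s)-\Lambda(t)}\mu_{\nu,t}(\dd s)$, and Jensen's inequality gives \eqref{Ybound}.

The right side of \eqref{explicit} is $1$-Lipschitz in $Y(0)+\Lambda$ for the supremum norm. First change only the initial value. The two solutions do not cross, so $\int_0^S|e^Y-e^{\hat Y}|\dd t\le|Y(0)-\hat Y(0)|/\nu$. Then change only $\Lambda$. Integration by parts bounds the change of $\int_0^Se^{-\ii t}e^Y\dd t$ by $(1+S)\sup|\Lambda-\hat\Lambda|/\nu$.
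\end{proof}

The processes in the next lemma need not be independent.

\begin{lemma}\label{average}
Let $b\ge1$, $m\ge2$, and let $M_1,\dots,M_m$ be continuous local martingales starting at zero, with quadratic variations $[M_j]$ and zero covariations. Suppose that $H_j(0)\le b$ and
\[
\dd H_j=\alpha_j\,\dd t+\dd M_j-\tfrac12\dd[M_j],
\]
where $\alpha_j\le b\,1\{H_j\le b\}-1$ up to a stopping time $\tau$. Then
\[
P\Big\{\sup_{t\le\tau\wedge e^m}\bar H(t)>3b+6\Big\}\le e^{-m}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_j=\exp(M_j-[M_j]/2)$. The process $e^{t+H_j}/\mathcal E_j$ has derivative $(\alpha_j+1)e^{t+H_j}/\mathcal E_j\le be^{b+t}/\mathcal E_j$ before $\tau$. Hence
\[
e^{H_j(t)}\le e^{2b}\int\frac{\mathcal E_j(t)}{\mathcal E_j(s)}\,\mu_{1,t}(\dd s),\qquad t\le\tau .
\]
For fixed $s_1,\dots,s_m\le t$, the product $\prod_j\mathcal E_j(t)/\mathcal E_j(s_j)$ is the stochastic exponential of $\sum_j\int1\{u>s_j\}\dd M_j(u)$ at time $t$, so its mean is at most one. By Fubini's theorem, $E\{e^{m\bar H(t)};t\le\tau\}\le e^{2bm}$. Thus, for each integer $n\ge0$,
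\[
P\{\bar H(n)>2b+3,\ n\le\tau\}\le e^{-3m}.
\]
For $n\le t\le\tau\wedge(n+1)$ we have $\bar H(t)\le\bar H(n)+b+m^{-1}\log\prod_j\{\mathcal E_j(t)/\mathcal E_j(n)\}$. By the maximal inequality for nonnegative supermartingales, the last term ever exceeds $3$ with probability at most $e^{-3m}$. Summing over $n\le e^m$ gives $2(e^m+1)e^{-3m}\le e^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{slow}]
\emph{Step 1: the barriers, and the choice of $\epsilon$ and $\nu$.} With $p$ from Proposition~\ref{propGain}, set
\[
\epsilon=p(1)/2\le1/16,\qquad\beta_0=\min(\sqrt\epsilon,1/200),\qquad\beta_1=3/\sqrt\epsilon .
\]
Then $p(\beta)-\epsilon\beta^2$ is negative at $\beta_0$ and $\beta_1$ and positive at $1$. Fix $\nu$ so small that $g(\beta)=p_\nu(\beta)-\epsilon\beta^2$ has the same three signs. By continuity there is $\delta\in(0,\beta_0)$ such that
\begin{equation}\label{barrier}
g\le-\delta\ \text{ within $\delta$ of $\beta_0$ and of $\beta_1$},\qquad g\ge\delta\ \text{ within $\delta$ of $1$}.
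\end{equation}
Put $\delta_1=\delta/(10\beta_1)$, and let $\Gamma_0(\zeta)=E\Gamma(\eta,\zeta)$ for standard complex normal $\eta$.

\medskip\noindent\emph{Step 2: the drivers, and the choice of a block length and of $\gamma$.} Define
\[
h_k(y)=\kappa_k^{-2}(e^{\kappa_ky}-1-\kappa_ky),\qquad h_{kj}=h_k(Y_{kj})\ge0 .
\]
Then
\begin{equation}\label{XY}
X_{kj}=h_k'(Y_{kj})=Y_{kj}+\kappa_kh_{kj}.
\end{equation}
The drivers $\eta_j=Y_{1j}+\ii Y_{2j}$ are autonomous. The drift of each is $-\gamma\nabla(h_1+h_2)$ plus a Hamiltonian vector field that preserves $h_1+h_2$. Hence the density proportional to $\exp\{-h_1(y_1)-h_2(y_2)\}$ is stationary. This is the familiar product of gamma laws \citep{kerner,capitan}.

Until Step~6 we start the drivers independently from this law. We start all other species at equilibrium, except that $Y_{4j}(0)=\iota$ for all $j$. Here $\iota=0$ for part (i) and $\iota=1$ for part (ii).

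Let $\gamma\le1/16$. For $k=1,2$ we have $h_k''(y)\ge e^{-|y|/10}$, and so $h_k(y)\ge10|y|-100$. Also $h_k(y)\le y^2/2$ for $y\le0$, which bounds the normalizing constant from below. Consequently $Ee^{8|\eta_j|}$ and $Ee^{(h_{1j}+h_{2j})/2}$ are bounded by absolute constants. By dominated convergence, the law of $\eta_j(t)$ tends to the standard complex normal law in total variation as $\gamma\to0$.

Put $\Theta_j=Y_{1j}+\sqrt{2\gamma}(B_{3j}-B_{1j})$. The resource equation reads
\begin{equation}\label{resource}
\dd Y_{3j}=\dd\Theta_j-\bar X_4\,\dd t-\nu(e^{Y_{3j}}-1)\,\dd t .
\end{equation}
Define
\[
J_j(t)=\int\exp\{|\Theta_j(t)-\Theta_j(s)|+\nu(t-s)/4\}\,\mu_{\nu,t}(\dd s).
\]
H\"older's inequality gives $E\exp\{|\Theta_j(t)-\Theta_j(s)|+2|\eta_j(t)|\}\le Ce^{4\gamma(t-s)}$ with an absolute constant $C$. Moreover, $\int e^{\nu(t-s)/2}\mu_{\nu,t}(\dd s)\le2$. So there is an absolute constant $C_0$ such that
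\begin{equation}\label{Jmoment}
E\{J_j(t)e^{2|\eta_j(t)|}\}\le e^{C_0-1}\qquad\text{for all $t$, whenever }\gamma\le\nu/16 .
\end{equation}
Fix a multiple $S$ of $2\pi/\nu$ with
\begin{equation}\label{Schoice}
(C_0+4\beta_1+3)/(\nu S)\le\delta_1 ,
\end{equation}
and put $t_n=nS$. Let
\[
D_{jn}=\sup_{0\le t\le S}\big|\Theta_j(t_n+t)-\Theta_j(t_n)-\Re\{\eta_j(t_n)(e^{\ii\Omega t}-1)\}\big| .
\]
By \eqref{XY} and the lower bound on $h_k$,
\[
\dd\eta_j=(\ii\Omega\eta_j+\rho_j)\dd t+\sqrt{2\gamma}\,\dd(B_{1j}+\ii B_{2j}),\qquad|\rho_j|\le C\gamma(1+h_{1j}+h_{2j}).
\]
By variation of constants, $D_{jn}$ is at most $\int_{t_n}^{t_{n+1}}|\rho_j|\dd t$ plus $C\sqrt\gamma$ times the suprema over $[0,S]$ of the moduli of two Brownian motions. The inequalities of Jensen and H\"older give $E\exp(D_{jn}/\sqrt\gamma)\le C_S$ for all small $\gamma$, where $C_S$ depends only on $S$.

We can now fix $\gamma\le\nu/16$ so small that each of the following fails with probability at most $Ce^{-cm}$, uniformly in $n$:
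\begin{gather}
\frac1m\sum_j\{\log J_j(t_n)+2|\eta_j(t_n)|\}\le C_0,\qquad\frac1m\sum_jD_{jn}\le\frac{\nu\delta_1}2,\label{good1}\\
\sup_{|\zeta|\le\beta_1}\Big|\frac1m\sum_j\Gamma\{\eta_j(t_n),\zeta\}-\Gamma_0(\zeta)\Big|\le\delta_1 .\label{good2}
\end{gather}
Indeed, the summands are independent over $j$. For \eqref{good1}, use the exponential Markov inequality with \eqref{Jmoment}, and take $\sqrt\gamma(1+\log C_S)\le\nu\delta_1/2$. For \eqref{good2}, use the convergence in total variation, Hoeffding's inequality on a finite net of values of $\zeta$, and the Lipschitz bound on $\Gamma$.

\medskip\noindent\emph{Step 3: bounds up to a stopping time.} Put
\[
z=\bar Y_4+\ii\bar Y_5,\qquad V_j=h_{4j}+h_{5j},\qquad\bar B=\bar B_4+\ii\bar B_5 .
\]
By \eqref{system} and \eqref{XY},
\begin{equation}\label{zeq}
\dd z=\{(\ii-\lambda\epsilon)Z+\lambda\bar X_3\}\,\dd t+\dd\bar B,\qquad|Z-z|\le\kappa\bar V .
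\end{equation}
Note that $x_{3j}=e^{Y_{3j}}=1+X_{3j}$. Let $\tau$ be the first time at which
\[
|z|\ge\beta_1+1,\qquad\text{or}\qquad\bar x_3\ge K_1+1,\qquad\text{or}\qquad\kappa\bar V\ge\lambda^2,
\]
where $K_1$ is specified next. Before $\tau$ we have $|Z|\le\beta_1+2$, whatever $K_1$ is. Since $X_{kj}\ge-1/\kappa_k$, the drift of $x_{3j}$ is then at most $C_1x_{3j}-\nu x_{3j}^2$, where $C_1$ depends only on $\gamma$ and $\beta_1$. Half the rate of its quadratic variation is $\gamma x_{3j}^2\le\nu x_{3j}^2/2$. So Lemma~\ref{average} applies to $H_j=x_{3j}$ with a value of $b$ that does not depend on $K_1$, $\lambda$ or $\kappa$. Take $K_1=3b+6$.

Next let $\varrho_j^2=X_{4j}^2+X_{5j}^2$. It\^o's formula gives
\[
\dd V_j=\big\{-\lambda\epsilon\varrho_j^2+\lambda X_{4j}\bar X_3+1+\tfrac12(\kappa_4X_{4j}+\kappa_5X_{5j})\big\}\dd t+X_{4j}\dd B_{4j}+X_{5j}\dd B_{5j}.
\]
Thus $H_j=\lambda\epsilon V_j$ has the form in Lemma~\ref{average}, and before $\tau$
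\[
\alpha_j\le-\tfrac12(\lambda\epsilon\varrho_j)^2+(K_1+2)\varrho_j+1 .
\]
The right side is bounded above, and it is at most $-1$ when $\varrho_j$ exceeds some $\varrho$ that does not depend on $\kappa$. Suppose that $\kappa\varrho\le1/2$. If $\varrho_j\le\varrho$, then $|Y_{kj}|\le2|X_{kj}|$ for $k=4,5$. Convexity gives $h_{kj}\le Y_{kj}X_{kj}$, so $V_j\le2\varrho^2$. Also $V_j(0)\le1$. Hence the lemma applies with $b$ independent of $\kappa$.

We obtain $K_2\ge1$, depending on $\lambda$ but not on $\kappa$, such that with probability at least $1-2e^{-m}$,
\begin{equation}\label{good3}
\bar x_3\le K_1\quad\text{and}\quad\bar V\le K_2\qquad\text{on }[0,\tau\wedge e^m].
\end{equation}
Given $\lambda$, we choose $\kappa<\min\{\lambda\epsilon,\,1/(2\varrho),\,\lambda^2/K_2\}$. Then Proposition~\ref{propU} applies and $\tau>0$. On the event \eqref{good3}, only the threshold for $|z|$ can stop the process before time $e^m$.

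Finally, the components of $\bar B$ have variance $t/m$. For each fixed $\lambda$, the bound
\begin{equation}\label{good4}
\sup_{0\le t\le S}|\bar B(t_n+t)-\bar B(t_n)|\le\lambda^2
\end{equation}
therefore fails with probability at most $Ce^{-cm}$. By a union bound there is $c_0\in(0,1)$ such that, with $T_*=e^{c_0m}$, the following event has probability at least $1-Ce^{-c_0m}$: \eqref{good3} holds, and \eqref{good1}, \eqref{good2} and \eqref{good4} hold whenever $t_n\le T_*$.

Steps~4 and~5 are deterministic arguments on this event. Their $O(\cdot)$ terms have constants independent of $\lambda$, $\kappa$, $m$ and $n$, and we fix $\lambda$ small enough for the finitely many inequalities used there.

\medskip\noindent\emph{Step 4: one block.} Write $z_n=z(t_n)$. Suppose that $t_n<\tau$, $t_{n+1}\le T_*$ and $|z_n|\le\beta_1$. For $0\le t\le S\wedge(\tau-t_n)$, equation \eqref{zeq} gives
\begin{equation}\label{duhamel}
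e^{-\ii t}z(t_n+t)=z_n+\lambda\int_0^te^{-\ii s}(\bar X_3-\epsilon z)(t_n+s)\,\dd s+O(\lambda^2)=z_n+O(\lambda).
\end{equation}
Here we used $|Z-z|\le\lambda^2$, and we integrated the noise term by parts and applied \eqref{good4}. Thus $|z|$ stays below $\beta_1+1$, and $\tau>t_{n+1}$.

Averaging the last line of \eqref{system} gives $\bar X_4\,\dd t=\dd\bar Y_5+\lambda\epsilon\bar X_5\,\dd t-\dd\bar B_5$. For $0\le s\le t_n$, it follows that
\[
\Big|\int_s^{t_n}\bar X_4\,\dd t\Big|\le2(\beta_1+1)+O(\lambda)(1+t_n-s)\le2\beta_1+3+\frac{\nu(t_n-s)}4 .
\]
By \eqref{resource} and \eqref{Ybound},
\begin{equation}\label{start}
|Y_{3j}(t_n)|\le2\beta_1+3+\log J_j(t_n).
\end{equation}

Now compare $Y_{3j}(t_n+\cdot)$ with the solution $Y^\circ$ of \eqref{idealeq} for $\eta=\eta_j(t_n)$ and $\zeta=z_n$. By \eqref{duhamel}, the increments of their driving paths differ by at most $D_{jn}+O(\lambda)$ on $[0,S]$. By \eqref{start}, \eqref{good1} and Proposition~\ref{propGain}, the absolute differences of their initial values have average at most $C_0+4\beta_1+3$. Recall that $S$ is a multiple of the period of $Y^\circ$, and that $\int_0^Se^{-\ii s}\dd s=0$. Averaging \eqref{compare} over $j$, and using \eqref{Schoice}, \eqref{good1} and \eqref{good2}, we get
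\[
\Big|\frac1S\int_0^Se^{-\ii s}\bar X_3(t_n+s)\,\dd s-\Gamma_0(z_n)\Big|\le3\delta_1+O(\lambda).
\]
Substitution in \eqref{duhamel} yields $z_{n+1}=z_n+\lambda S\{\Gamma_0(z_n)-\epsilon z_n+e_n\}$ with $|e_n|\le4\delta_1$. Since $|z_n||e_n|\le2\delta/5$, for small $\lambda$ we have
\begin{equation}\label{step}
\Big|\frac{|z_{n+1}|^2-|z_n|^2}{2\lambda S}-g(|z_n|)\Big|<\delta,\qquad|z_{n+1}-z_n|<\delta .
\end{equation}

\medskip\noindent\emph{Step 5: trapping.} By \eqref{barrier} and \eqref{step}, the modulus $|z_n|$ decreases when it is within $\delta$ of $\beta_0$ or $\beta_1$, and increases when it is within $\delta$ of $1$. It always moves by less than $\delta$. A step therefore cannot leave the disc $\{|z|\le\beta_0\}$ or the annulus $\{1\le|z|\le\beta_1\}$.

Since $z_0=\iota$, induction shows that, for all $t_n\le T_*$, we have $t_n<\tau$ and $z_n$ lies in the disc if $\iota=0$ and in the annulus if $\iota=1$. Each $t_n$ is a multiple of $2\pi$, so \eqref{duhamel} gives $e^{-\ii t}Z(t)=z_n+O(\lambda)$ on $[t_n,t_{n+2}]$ whenever $t_{n+2}\le T_*$. For small $\lambda$, the inequalities in (i) and (ii) follow for all $t\le T_*-2S$.

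\medskip\noindent\emph{Step 6: deterministic initial states.} Call an initial state of the drivers bad if, for $\iota=0$ or $\iota=1$, the conclusion of Step~5 fails with conditional probability greater than $e^{-c_0m/2}$. By Markov's inequality, the bad states have probability at most $Ce^{-c_0m/2}$. Choose $b_0$ with $P\{|\eta_1(0)|\le b_0\}\ge e^{-c_0/4}$. The event $\{\max_j|\eta_j(0)|\le b_0\}$ has probability at least $e^{-c_0m/4}$, so for large $m$ it contains a state that is not bad.

This state defines $x^-$ with $\iota=0$ and $x^+$ with $\iota=1$. Both lie in $\mathcal B_K$ after $K$ is enlarged independently of $N$. Since $m\ge N/6$ for large $N$, parts (i) and (ii) hold with $c=c_0/12$. One of the disjoint sets $\{|Z|\le0.01\}$ and $\{|Z|\ge0.99\}$ has stationary probability at most $1/2$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
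On the event in Theorem~\ref{slow}(i), $I_T\le10^{-4}$. On the event in (ii), the root mean square of $\bar X_4=\Re Z$ over any interval of length $2\pi$ in $[0,T]$ is at least $0.99/\sqrt2-0.01>0.69$. For $T\ge30$, disjoint such intervals cover at least $4/5$ of $[0,T]$, so $I_T\ge1/3$. A standard normal variable has modulus at most $4/\sqrt3$ with probability above $0.978$, and at most $0.04$ with probability below $0.032$. Proposition~\ref{propMLE} now gives both bounds for large $N$. They differ by $0.93$, and the limit law does not depend on the initial state or on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fast}]
All constants in this proof depend only on $K$. Let $Q$ have diagonal entries $|a_{kk}|$ and off-diagonal entries $-|a_{kl}|$. By Assumption~D and Gershgorin's theorem, the eigenvalues of ${\rm diag}(c_k)Q+Q^\T{\rm diag}(c_k)$ are at least $1/K$. Hence $\|Q^{-1}\|\le2K^2$, and the eigenvalues of $Q$ have positive real parts. Such a matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse \citep[Chapter~6]{berman}.

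\medskip\noindent\emph{Step 1: a pathwise bound.} Fix $T$, write $f^\sharp=\sup_{[0,T]}|f|$ coordinatewise, and let $y(t)=\int_0^t(x-\tilde x)\dd s$. By \eqref{logform},
\[
v_k=\Xi_k-|a_{kk}|y_k,\qquad\Xi_k=v_k(0)+\sum_{l\ne k}a_{kl}y_l+\sigma_kB_k .
\]
The derivative of $y_k$ has the sign of $v_k$, so $|y_k|$ decreases whenever $|a_{kk}y_k|>\Xi_k^\sharp$. Thus $|a_{kk}|y_k^\sharp\le\Xi_k^\sharp$, which gives $(Qy^\sharp)_k\le|v_k(0)|+\sigma_kB_k^\sharp$. Applying $Q^{-1}$, and then \eqref{logform} and Doob's inequality, we obtain
\begin{equation}\label{apriori}
E\|y^\sharp\|^2+E\|v^\sharp\|^2\le C\{E\|v(0)\|^2+NT\}.
\end{equation}

\medskip\noindent\emph{Step 2: contraction.} Let $T\ge N^3$ and $x_0\in\mathcal B_K$. Run two solutions $x$ and $x'$ with the same Brownian motion. The first starts at $x_0$, and the second starts at an independent point with law $P_{T+1}(x_0,\cdot)$. By \eqref{apriori}, $E\|v'(0)\|^2\le CNT$. Put $L=T^{2/3}$. By \eqref{apriori} again, the event
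\[
\mathcal A=\{\|y^\sharp\|\le L,\ \|v^\sharp\|\le L,\ \|(v')^\sharp\|\le L\}
\]
has probability at least $1-CNT^{-1/3}$.

Let $w$ solve $Q^\T w=(1,\dots,1)^\T$, so that $w_k\ge1/K$ and $\|w\|\le C\sqrt N$. The difference $\xi=v-v'$ satisfies $\dot\xi=A(x-x')$, and $\xi_k$ has the sign of $x_k-x_k'$. So $\Psi=\sum_kw_k|\xi_k|$ satisfies, almost everywhere,
\[
\dot\Psi\le-\|x-x'\|_1,\qquad\|\dot\xi\|_1\le K\|x-x'\|_1 .
\]
Work on $\mathcal A$, and take $[s,s']\subset[0,T]$ of length $3KL$. Then
\[
\int_s^{s'}x_k\,\dd t\ge3L-2L=L,\qquad|x_k-x_k'|\ge\frac{x_k|\xi_k|}{1+|\xi_k|}\ge\frac{x_k|\xi_k|}{3L}.
\]
With $\Delta=\int_s^{s'}\|x-x'\|_1\dd t$, it follows that $\sum_k\min_{[s,s']}|\xi_k|\le3\Delta$. Hence $\|\xi(s')\|_1\le(3+K)\Delta$, and
\[
\Psi(s')\le C\sqrt N\,\Delta\le C\sqrt N\,\{\Psi(s)-\Psi(s')\}.
\]
Iterate this over $\lfloor T/(3KL)\rfloor$ intervals. Since $\Psi(0)\le CNL$ and $N\le T^{1/3}$,
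\begin{equation}\label{close}
\|\xi(T)\|\le CT\exp(-cT^{1/6})\qquad\text{on }\mathcal A .
\end{equation}

\medskip\noindent\emph{Step 3: total variation.} Consider two fixed states $x$ and $x'$ whose logarithms differ by $\xi$, with $\|\xi\|\le1$. Let $v(t)$ start from the first, and put $\hat v(t)=v(t)-(1-t)\xi$ for $t\le1$. Then $\hat v$ starts from the second state and $\hat v(1)=v(1)$. It satisfies \eqref{logform} with an additional drift of norm at most $C\|\xi\|\{1+\|x(t)\|\}$. Girsanov's theorem with localization, Pinsker's inequality and \eqref{moment} give
\[
\tv\{P_1(x,\cdot),P_1(x',\cdot)\}\le C\|\xi\|(N+\|x\|_1)^{1/2}.
\]
This bound is trivial when $\|\xi\|>1$. Apply it at time $T$, using \eqref{close} and $E\|x(T)\|_1\le CN$:
\[
\tv\{P_{T+1}(x_0,\cdot),P_{2T+2}(x_0,\cdot)\}\le CNT^{-1/3}+C\sqrt N\,Te^{-cT^{1/6}}\le CNT^{-1/3}.
\]
For $t\ge N^3+1$, sum this over $T+1=t,2t,4t,\dots$ and use $P_s(x_0,\cdot)\to\pi$. For smaller $t$, the assertion holds as soon as $C\ge2$.
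\end{proof}

\end{document}
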